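# Predictable Control Without Uncertainty Bounds: The Exact Trade-Off Between Peak-Error Exponents Under Unmodeled Actuator Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fixed-gain control is predictable but needs an uncertainty bound, whereas adaptive learning needs no bound but is less predictable. We determine how far the two advantages can be combined for state feedback systems with matched uncertainty. The actuator is unmeasured and may be nonlinear and time-varying, with an unknown lag $\tau$ defined by an induced norm. Predictability is measured by the worst-case peak tracking error.

First, every causal controller is matched by one memoryless feedback, simultaneously for all lags and all growth bounds on the uncertainty. The comparison holds up to constant factors in the error, the lag and the growth bound, and an arbitrarily small tolerance. Second, suppose the uncertainty has unknown size $M\ge1$ and unknown linear growth rate $L\ge1$. One controller can guarantee an error $O(M^p+L^q)$, with a lag margin of the optimal order $1/L$, if and only if $1/p+1/q<1$. An error linear in $M$, which a fixed gain provides when $L$ is known, cannot be guaranteed for all $L$ with any positive lag margins independent of $M$.

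## I. Introduction

A well-tuned linear feedback has two properties that make it easy to certify. Its error is proportional to the size of the uncertainty, and the actuator lag it tolerates does not depend on that size. Tuning it requires a bound on how fast the uncertainty grows with the state. Adaptive laws avoid this requirement, but their transients are harder to predict, and unmodeled actuator dynamics can destabilize them [3].

Yucelen, Sarsilmaz and Yildirim [1] introduced symbiotic control to obtain both benefits. They couple a fixed-gain signal to an adaptive one and analyze the loop with an ideal actuator. Raising the fixed gain improves predictability but reduces stability margins, a conflict studied in [2] for a linear loop. Behind these papers lies a question that concerns every architecture: how predictable can a controller be if it knows no uncertainty bound and must retain a margin for actuator lag?

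### A. Contribution and Relevant Literature

We answer this question for the worst-case peak error, with actuators described by inequality (3) below.

- **Reduction to memoryless feedback.** Every causal controller determines a sequence of dwell times. Theorem 1 turns that sequence into a memoryless feedback that does as well, up to constant factors and an arbitrarily small tolerance, for all growth bounds and lags at once.
- **The exact trade-off.** For uncertainties of size $M$ and linear growth rate $L$, Theorems 2 and 3 show that the error bound $O(M^p+L^q)$ is compatible with a lag margin $c/L$ exactly when $1/p+1/q<1$. Accepting smaller positive margins that are independent of $M$ can gain at most the boundary case.
- **Pure delays.** Proposition 3 shows that a polynomial price remains for one known constant delay, if the peak input is also bounded and the uncertainty may vary in time. We do not claim that its exponent is sharp.

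The closest earlier work concerns universal adaptive control in the gap metric [4], [5]. Those controllers need no parameter bound, but their guaranteed margins depend on the size of the disturbance. Funnel control [6] and deadzone-adapted disturbance suppression [7] achieve a prescribed accuracy by allowing the gain to become large. The delay margins in [8] use prior bounds.

For one known ball of unstructured uncertainty, nonlinear time-varying control is known to offer no advantage in certain robust stabilization problems [9]. Theorem 1 has a similar message, but it compares controllers over all uncertainty sizes simultaneously. Lower bounds for arbitrary causal controllers appear in [10], [11] for discrete-time plants with ideal actuators.

Three ideas used here are classical. One trajectory that is consistent with several plants yields a lower bound, as in [10]. A controller can revisit its candidate gains indefinitely, as in [12]. Search ranges can be expanded geometrically, as in [13]. To our knowledge, the reduction theorem and the exponent trade-off are new.

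### B. Content and Notation

Section II formulates the problem and proves two lemmas. Section III treats arbitrary uncertainty growth, and Section IV treats linear growth. Sections V and VI contain examples and conclusions.

We write $|\cdot|$ for the maximum norm and its induced matrix norm, and $\|f\|_t\triangleq\sup_{0\le s\le t}|f(s)|$. The first unit vector of $\mathbb R^m$ is $\iota$.

## II. Problem Formulation and Preliminaries

Consider the plant of [1], driven through an actuator with command $u$ and output $v$:
$$\dot x=Ax+B\Lambda\bigl(v+\delta(x)\bigr),\qquad |x(0)|\le1. \tag{1}$$
The state $x\in\mathbb R^n$ is measured, and $v\in\mathbb R^m$ is not. The pair $(A,B)$ is known and stabilizable, and $B$ has full column rank. The matrix $\Lambda$ is diagonal and positive definite. The function $\delta$ is unknown and locally Lipschitz.

Let $u_{\rm n}=-K_1x+K_2r$ be the nominal control, where $A_{\rm n}=A-BK_1$ is Hurwitz and $r$ is continuous with $|r|\le1$. The nominal behavior and the tracking error are
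$$\dot x_{\rm n}=A_{\rm n}x_{\rm n}+BK_2r,\qquad x_{\rm n}(0)=x(0),\qquad e=x-x_{\rm n}. \tag{2}$$

The actuator has *lag at most* $\tau>0$ if $v$ is measurable and locally bounded, and
$$\Bigl|\int_0^t\bigl(v(s)-u(s)\bigr)\,ds\Bigr|\le\tau\|u\|_t\quad\text{for all }t. \tag{3}$$
This is multiplicative input uncertainty with a weight proportional to frequency, measured in the peak norm. A linear time-invariant scalar actuator that starts at rest and has step response $h$ satisfies (3) with $\tau=\int_0^\infty|1-h|$. Examples are a delay of length $\tau$ and a first-order lag with time constant $\tau$. The class also contains nonminimum-phase, nonlinear and time-varying actuators.

An *envelope* is a nondecreasing function $\omega:[0,\infty)\to[1,\infty)$ with $\omega(y)\ge1+y$. The uncertainty *obeys* $\omega$ if
$$|\delta(x)|\le\omega\bigl(|x-x_{\rm n}(t)|\bigr)\quad\text{for all }x\text{ and }t. \tag{4}$$
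For $\omega(y)=M+Ly$ with $M,L\ge1$, the number $M$ bounds the uncertainty along the nominal trajectory, and $L$ bounds its growth away from that trajectory.

A *controller* $\mathcal C$ assigns to each reference and each continuous state path a right-continuous, locally bounded input $u$ on an interval $[0,T)$, $T>0$. Either $T=\infty$, or $u$ is unbounded on $[0,T)$. The assignment is causal: whether $u(t)$ is defined, and its value, depend on the path only through its restriction to $[0,t]$. No limit is placed on memory or computation. The definition covers symbiotic, neural, funnel, sampled-data and hysteresis-switching laws.

The *worst-case peak error* $\mathcal E_{\mathcal C}(\omega,\tau)$ is the supremum of $|e(t)|$ over all references and all closed-loop trajectories satisfying (1)–(4) with $\Lambda=I$. We set it to $\infty$ if the input escapes in finite time along such a trajectory. For the envelope $M+Ly$ we write $\mathcal E_{\mathcal C}(M,L,\tau)$. Remark 1 covers unknown $\Lambda$.

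The problem is to determine which functions $\mathcal E_{\mathcal C}$ are attainable by a single controller that is told neither $\omega$ nor $\tau$.

### A. Preliminaries on Fixed-Gain Control

Let $P>0$ solve $A_{\rm n}^{\rm T}P+PA_{\rm n}=-I$, and define the standard sliding variable
$$\xi=Ge,\qquad G=(B^{\rm T}PB)^{-1}B^{\rm T}P.$$
Then $GB=I$. The vector $\eta=e-B\xi$ satisfies $B^{\rm T}P\eta=0$ and $\dot\eta=(I-BG)A_{\rm n}e$. Hence
$$\frac{d}{dt}\,\eta^{\rm T}P\eta=-\eta^{\rm T}\eta+2\eta^{\rm T}PA_{\rm n}B\xi,\qquad\eta(0)=0,$$
so $\|\eta\|_t$ is at most a constant times $\|\xi\|_t$. Since $x_{\rm n}$ is uniformly bounded, there is $c_0\ge1$, depending only on $(A,B,K_1,K_2)$, such that
$$|G|,\,|GA|\le c_0,\qquad\|e\|_t\le c_0\|\xi\|_t,\qquad|u_{\rm n}(t)|+|GA_{\rm n}e(t)|\le c_0(1+\|\xi\|_t). \tag{5}$$

A *feedback profile* is a nondecreasing, locally Lipschitz function $k:[0,\bar y)\to[0,\infty)$ with $k(0)=0$. Either $\bar y=\infty$, or $k$ tends to infinity at $\bar y$. It defines the *memoryless law*
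$$u=u_{\rm n}+u_{\rm f},\qquad(u_{\rm f})_i=-k(|\xi_i|)\operatorname{sgn}\xi_i, \tag{6}$$
whose worst-case peak error we denote by $\mathcal E_k$. Its only dynamic element is the reference model (2). The choice $k(y)=\alpha y$ is fixed-gain control.

**Lemma 1.** Let $\lambda_\star=\max\{|\Lambda|,|\Lambda^{-1}|\}$. Suppose that $0<a<b<\bar y$ and
$$k(a)\ge2c_0\lambda_\star\,\omega(c_0b),\qquad b-a>4\lambda_\star\tau\,k(b). \tag{7}$$
Then every trajectory of (1)–(4) under (6) satisfies $|\xi|<b$, $|e|\le c_0b$ and $|u|\le2k(b)$.

*Proof.* From (1), (2) and (6),
$$\dot\xi=\Lambda\bigl(u_{\rm f}+\zeta+v-u\bigr),\qquad\zeta=\delta(x)+(I-\Lambda^{-1})u_{\rm n}+\Lambda^{-1}GA_{\rm n}e.$$
As long as $\|\xi\|_t\le b$, (5) gives $|e|\le c_0b$ and $|u_{\rm n}|+|GA_{\rm n}e|\le c_0\omega(c_0b)$. Since $|I-\Lambda^{-1}|\le\lambda_\star$, it follows that $|\zeta|\le k(a)$ and $|u|\le2k(b)$.

Suppose $|\xi|$ first reaches $b$ at time $t_2$. By symmetry, assume $\xi_i(t_2)=b$. Let $t_1<t_2$ be the last earlier time with $\xi_i(t_1)=a$. On $[t_1,t_2]$ we have $(u_{\rm f})_i+\zeta_i\le0$. Applying (3) at $t_1$ and $t_2$ gives
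$$b-a\le\lambda_\star\Bigl|\int_{t_1}^{t_2}(v-u)\Bigr|\le4\lambda_\star\tau k(b),$$
which contradicts (7). ∎

**Proposition 1.** If $k(y)=\alpha y$ and $8c_0^2L\le\alpha\le1/(10\tau)$, then $\mathcal E_k(M,L,\tau)\le8c_0^2M/\alpha$.

*Proof.* Apply Lemma 1 with $\lambda_\star=1$, $a=4c_0M/\alpha$ and $b=2a$. ∎

**Remark 1.** The matrix $\Lambda$ enters (7) only through $\lambda_\star\omega$ and $\lambda_\star\tau$. Every upper bound in this paper therefore holds for unknown $\Lambda$, with the same controller, after $\omega$ and $\tau$ are multiplied by $\lambda_\star$. The proof also allows time-varying or dynamic uncertainties bounded by $\omega(\|e\|_t)$.

### B. Preliminaries on Adaptive Learning

To treat all learning mechanisms together, we record how a controller responds to one test path. Fix $\mathcal C$, and take $r=0$ and $x(0)=0$, so that $e=x$. A continuous, piecewise linear scalar path $y$ with $y(0)=0$ generates a state path through
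$$\dot x=(A-BGA)x+B\iota\,\dot y. \tag{8}$$
Along this path $Gx=y\iota$, and so $|y|\le c_0|x|$.

We build $y$ in stages, starting from $t_0=0$. Given $y$ on $[0,t_j]$, continue it with slope $2^j$. Let $u$ be the input that $\mathcal C$ assigns to the resulting state path, and set
$$t_{j+1}=\inf\{t\ge t_j:\ |u(t)|>2^j\}.$$
If this set is empty, then $t_{j+1}=\infty$ and the construction ends. Otherwise, keep $y$ on $[0,t_{j+1}]$ and begin the next stage.

By causality, later stages do not change $u$ on $[0,t_{j+1}]$. Right-continuity gives $|u(t_{j+1})|\ge2^j$. Thus, for $t$ in *stage* $j$, meaning $t\in[t_j,t_{j+1})$,
$$\dot y(t)=2^j,\qquad|u(t)|\le2^j,\qquad\|u\|_t\ge2^{j-1}\ \text{ if }j\ge1. \tag{9}$$

The *schedule* of $\mathcal C$ is the sequence of dwell times $T_j=t_{j+1}-t_j\in[0,\infty]$. Put $y_j=y(t_j)=\sum_{i<j}2^iT_i$. If there are infinitely many stages, then infinitely many $T_j$ are positive, because $u$ is finite at each $t_j$.

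Call stage $j$ *blocking* for $(\omega,\tau)$ if
$$T_j\ge\tau\qquad\text{and}\qquad\omega(y_j+2^j\tau)\le2^j. \tag{10}$$
In a blocking stage, the controller has reached an effort level comparable to the uncertainty and waits one lag before escalating. Define $S(\omega,\tau)=y_j+2^j\tau$ for the first blocking stage, and $S(\omega,\tau)=\infty$ if there is none. For the envelope $M+Ly$ we write $S(M,L,\tau)$.

**Lemma 2.** For every controller, every envelope $\omega$ and every $\tau>0$,
$$S(\omega,\tau)\le c_0\,\mathcal E_{\mathcal C}\bigl(3\omega(c_0\,\cdot),\,12\tau\bigr). \tag{11}$$

*Proof.* Let $t^*=t_j+\tau$ if $j$ is the first blocking stage. If there is no blocking stage, let $t^*=\sup_jt_j$. We show that the test path on $[0,t^*)$ is a closed-loop trajectory with the envelope and lag in (11).

*Splitting the discrepancy.* The uncertainty and the actuator must together supply $w=\iota\dot y-u$. In stage $j$ we have $|w|\le2^{j+1}$. On $[0,t^*)$, let $d=0$ during the first $\min\{\tau,T_j\}$ time units of each stage $j\ge1$, and let $d=w$ at all other times. Then
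$$|d(t)|\le2\omega(y(t)). \tag{12}$$
In stage $0$ this holds because $\omega\ge1$. If $d(t)\ne0$ in a stage $j\ge1$, then $T_j>\tau$ and the stage is not blocking. Hence $\omega(y(t))\ge\omega(y_j+2^j\tau)>2^j$, which proves (12).

Extend $d$ by $\iota$ for $t<0$ and by $0$ for $t\ge t^*$. The result is locally bounded. Indeed, if infinitely many stages accumulate at a finite $t^*$, then $T_j\to0$, so $d$ vanishes on all late stages. The moving average
$$\tilde d(t)=\frac1\tau\int_{t-\tau}^td(s)\,ds$$
is therefore locally Lipschitz.

*The uncertainty.* Let $y^*=\sup_{t<t^*}y(t)$, and let $\vartheta$ be the inverse of $y$ on $[0,y^*)$. Extend it by $0$ to the left and, if $y^*<\infty$, by $t^*$ to the right. Since $\dot y\ge1$, the function $\vartheta$ is finite and 1-Lipschitz. Define
$$\delta(x)=-GAx+\tilde d\bigl(\vartheta(\iota^{\rm T}Gx)\bigr).$$
This function is time-invariant and locally Lipschitz. By (12) and the monotonicity of $y$ and $\omega$,
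$$|\delta(x)|\le c_0|x|+2\omega(c_0|x|)\le3\omega(c_0|x|)\quad\text{for all }x.$$

*The actuator.* Set $v=\iota\dot y-\tilde d$. Then (8) is exactly (1) with $\Lambda=I$, and $v-u=(w-d)+(d-\tilde d)$. The first term vanishes in stage $0$. In stage $j\ge1$, (9) gives
$$\Bigl|\int_0^t(w-d)\Bigr|\le\sum_{i=1}^j2^{i+1}\tau\le2^{j+2}\tau\le8\tau\|u\|_t.$$
Since $d-\iota$ vanishes at negative times,
$$\Bigl|\int_0^t(d-\tilde d)\Bigr|=\Bigl|\frac1\tau\int_0^\tau\!\int_{t-\sigma}^t\bigl(d(s)-\iota\bigr)\,ds\,d\sigma\Bigr|\le\tau\|d-\iota\|_t\le4\tau\|u\|_t.$$
The last inequality uses $d-\iota=-u$ in stage $0$, and $\|d-\iota\|_t\le2^{j+1}$ in stage $j\ge1$. Thus (3) holds with lag $12\tau$.

*The error.* If a blocking stage exists, then $y^*=S(\omega,\tau)$, and (11) follows from $y\le c_0|e|$. If none exists and $t^*=\infty$, then $y\to\infty$. If none exists and $t^*<\infty$, then the input escapes in finite time by (9). In both of these cases the right side of (11) is infinite. ∎

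**Proposition 2.** Every controller satisfies $\mathcal E_{\mathcal C}(3M,3c_0L,12\tau)\ge M\tau/c_0$. The left side is infinite if $L\tau\ge1$.

*Proof.* A blocking stage satisfies $M+L\tau2^j\le2^j$. This forces $2^j\ge M$ and $L\tau<1$. Now apply Lemma 2. ∎

**Remark 2.** Propositions 1 and 2 give the benchmark for known bounds. The best lag margin has order $1/L$, the best error has order $M\tau$, and a fixed gain attains both.

**Remark 3.** The pair $(u,v)$ in Lemma 2 is produced by a causal actuator that satisfies (3), with lag $12\tau$, for every command. This actuator outputs $v$ as long as its command has agreed with $u$, and transmits the command unchanged afterwards.

## III. Memoryless Control of Dynamical Systems with Arbitrary Uncertainty Growth

The envelope is unrestricted in this section. Every locally Lipschitz uncertainty obeys some envelope.

### A. Control Architecture

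Fix a controller $\mathcal C$ and a tolerance $\varepsilon\in(0,1]$, and put $\varepsilon_1=\varepsilon/c_0$. Set $k(0)=0$. For each stage with $T_j>0$, set
$$k(\varepsilon_1+y)=2^j\qquad\text{for }y_j\le y\le y_j+2^{j-1}T_j. \tag{13}$$
Interpolate linearly across the gaps, including $[0,\varepsilon_1]$.

This defines a feedback profile with $\bar y=\varepsilon_1+\sum_j2^jT_j$. Indeed, each compact subset of $[0,\bar y)$ meets finitely many pieces. If $\bar y<\infty$, there are infinitely many pieces, and $k$ tends to infinity at $\bar y$. This case occurs only if the input of $\mathcal C$ itself escapes on its test path.

### B. System-Theoretical Analysis

**Theorem 1.** Let $C=\max\{120,6c_0^2\}$. For every controller $\mathcal C$ and every $\varepsilon\in(0,1]$, the memoryless law (6), (13) satisfies
$$\mathcal E_k(\omega,\tau)\le\varepsilon+C\,\mathcal E_{\mathcal C}(\omega^+,C\tau),\qquad\omega^+(y)=C\omega(\varepsilon+Cy), \tag{14}$$
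for all envelopes $\omega$ and all $\tau>0$. The profile $k$ depends on neither $\omega$ nor $\tau$.

*Proof.* Let $\omega_1(y)=2c_0\omega(\varepsilon+c_0y)$ and $S=S(\omega_1,10\tau)$. Lemma 2 gives
$$S\le c_0\,\mathcal E_{\mathcal C}\bigl(6c_0\omega(\varepsilon+c_0^2\,\cdot),120\tau\bigr)\le c_0\,\mathcal E_{\mathcal C}(\omega^+,C\tau).$$
If $S=\infty$, there is nothing to prove. Otherwise, let $j$ be the first blocking stage for $(\omega_1,10\tau)$, and choose
$$a=\varepsilon_1+y_j,\qquad b=a+5\tau2^j.$$
Since $T_j\ge10\tau$, (13) gives $k(a)=k(b)=2^j$. Hence $b-a>4\tau k(b)$. Also $c_0b\le\varepsilon+c_0S$, so (10) gives
$$2c_0\omega(c_0b)\le\omega_1(S)\le2^j=k(a).$$
By Lemma 1, the input is bounded and $|e|\le\varepsilon+c_0S$. This proves (14). ∎

**Remark 4.** The constant $C$ does not depend on the controller. In the sense of (14), no number of neurons and no parameter adjustment mechanism improves the worst-case peak error over memoryless feedback. This holds although $\delta$ is a fixed function that could be learned: the test path keeps entering states where it has not been observed. The theorem concerns classes defined by an envelope alone. It does not exclude benefits from a known parametrization, or benefits in steady state.

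## IV. Memoryless Control of Dynamical Systems with Linear Uncertainty Growth

We now take $\omega(y)=M+Ly$, which covers every globally Lipschitz uncertainty. Proposition 1 calls for a gain between the orders $L$ and $1/\tau$. A growing error does not reveal which end of this window has been missed, so the law below sweeps its gain up and down.

### A. Control Architecture

Let $p,q>0$ satisfy $1/p+1/q<1$. Choose $\rho\in(1,p)$ close enough to $p$ that $\rho'\triangleq\rho/(\rho-1)<q$. Then choose an integer $N\ge1$ with
$$\frac\rho p+\frac1{qN}\le1,\qquad\rho'\Bigl(1+\frac1N\Bigr)+\frac1N\le q. \tag{15}$$
Let $Y_0=2$ and $Y_{j+1}=Y_j^\rho$. Define
$$k_1(y)=\begin{cases}y,&0\le y\le Y_0,\\[2pt]\min\bigl\{Y_j(y/Y_j)^{N+1},\,Y_{j+1}\bigr\},&Y_j\le y\le Y_{j+1}.\end{cases} \tag{16}$$
For a fixed-gain parameter $\alpha\ge1$, use (6) with the profile $k_\alpha(y)=k_1(\alpha y)$.

For small errors this is the fixed gain $\alpha$. As the error grows, the gain $k_\alpha(y)/y$ rises to successively higher peaks and returns to $\alpha$ after each one.

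### B. System-Theoretical Analysis

**Theorem 2.** Let $1/p+1/q<1$ and $c=1/\bigl(100c_0^2(N+1)\bigr)$. For all $\alpha\ge1$, $M\ge1$, $L\ge\alpha$ and $0<\tau\le c/L$,
$$\mathcal E_{k_\alpha}(M,L,\tau)\le\frac{2c_0}{\alpha}\max\Bigl\{(4c_0M)^p,\ \Bigl(\frac{8c_0^2L}{\alpha}\Bigr)^q\Bigr\}. \tag{17}$$
The input is bounded by $16c_0L$ times the right side of (17). Growth rates below $\alpha$ are covered by taking $L=\alpha$.

*Proof.* Put $\mu=4c_0M$, $g=8c_0^2L/\alpha$ and $Q=\max\{\mu^p,g^q\}$. Let $j$ be the least index such that
$$Y_j\ge\mu\qquad\text{and}\qquad Y_{j+1}/Y_j\ge g^{1+1/N}.$$
It exists because $Y_j\to\infty$, and $j\ge1$ because $\mu>Y_0$. The point $z=Y_jg^{1/N}$ lies on the rising part of the $j$th piece of (16). Therefore $k_1(z)=gz\ge\mu$.

By the minimality of $j$, either $Y_j<\mu^\rho$ or $Y_j<g^{\rho'(1+1/N)}$. In both cases (15) gives $z\le Q$.

Take $a=z/\alpha$ and $b=2^{1/(N+1)}a\le2a$. Then
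$$k_\alpha(a)=gz\ge\tfrac12\mu+\tfrac12gz=2c_0M+4c_0^2La\ge2c_0(M+Lc_0b).$$
As a function of $\ln y$, $\ln k_1$ is continuous and piecewise affine, with slopes at most $N+1$. Hence $k_\alpha(b)\le2k_\alpha(a)=16c_0^2La$, and
$$4\tau k_\alpha(b)\le\frac{0.64\,a}{N+1}<\frac{a\ln2}{N+1}\le b-a.$$
Lemma 1 now gives $|e|\le2c_0Q/\alpha$ and $|u|\le32c_0^2LQ/\alpha$. ∎

The next theorem shows that no controller has better exponents.

**Theorem 3.** Let $\mathcal C$ be any controller.

(i) Suppose there are $p,q,C>0$, $L_0\ge1$ and lags $\tau(L)>0$, however small, such that
$$\mathcal E_{\mathcal C}\bigl(M,L,\tau(L)\bigr)\le CM^pL^q\quad\text{for all }M\ge1,\ L\ge L_0. \tag{18}$$
Then $1/p+1/q\le1$.

(ii) If (18) holds with $\tau(L)=c/L$ for some $c>0$, then $1/p+1/q<1$.

(iii) Suppose that $\mathcal E_{\mathcal C}(M,3c_0,\tau_0)\le CM$ for some $C,\tau_0>0$ and all $M\ge1$. Then there are $M,L$ such that $\mathcal E_{\mathcal C}(M,L,\tau)=\infty$ for every $\tau>0$.

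*Proof.* Under (18), Lemma 2 gives a constant $C_1$ with
$$S\bigl(M,L,\tau_1(L)\bigr)\le C_1M^pL^q,\qquad\tau_1(L)=\tau(3c_0L)/12, \tag{19}$$
for $M\ge1$ and $L\ge L_0$. In case (iii), the same inequality holds for the single value $L=L_0=1$, with $p=1$ and $\tau_1(1)=\tau_0/12$. Below, $D>0$ is one sufficiently large constant, independent of $s$, $\ell$ and $Z$.

*Step 1: the gain must keep returning to a bounded value.* Write $\theta=\tau_1(L_0)$. Given $s\ge0$, apply (19) with $L=L_0$ and $M=\max\{1,2/\theta\}\exp(s)$. The first blocking stage $j$ has $2^j\ge M$. The point $y=y_j+2^{j-1}\theta$ lies in $[y_j,y_{j+1})$ and satisfies
$$\exp(s)\le y\le C_1M^pL_0^q,\qquad2^j\le2y/\theta. \tag{20}$$
Since $s$ is arbitrary, the schedule has infinitely many stages and $y_j\to\infty$. We can therefore define a nondecreasing function on $[0,\infty)$ by
$$\kappa(s)=j\ln2\qquad\text{when }\exp(s)\in[y_j,y_{j+1}).$$
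The difference $\kappa(s)-s$ is the logarithm of the ratio of effort level to error along the test path.

Call $Z\ge0$ a *return* if $\kappa(Z)\le Z+D$. By (20),
$$\text{for every }s\ge0,\text{ the interval }[s,\,ps+D]\text{ contains a return.} \tag{21}$$
In particular, $p\ge1$. Monotonicity of $\kappa$ gives
$$\kappa(s)\le ps+2D\qquad(s\ge0). \tag{22}$$
If $Z$ is a return and $s\le Z$, then also $\kappa(s)\le Z+D$. Averaging (22) and this bound with weights $1/p$ and $1-1/p$ yields
$$\kappa(s)-s\le(1-1/p)Z+2D\qquad(0\le s\le Z). \tag{23}$$

*Step 2: the gain must also become large.* Choose $j_0$ with $y_{j_0}\ge1$, and put $M_0=2^{j_0}$. For any $L$ and any lag, a blocking stage for the envelope $M_0+Ly$ has
$$y_j\ge1,\qquad\kappa(\ln y_j)-\ln y_j\ge\ln L. \tag{24}$$
When $p=1$, this contradicts (22) for $L>\exp(2D)$. For such $L$, we have $S(M_0,L,\tau)=\infty$ for all $\tau>0$, and Lemma 2 proves (iii).

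From now on assume (18). By (19) and (24), for every $\ell\ge\ln L_0$ there is $s\in[0,q\ell+D]$ with $\kappa(s)-s\ge\ell$. Let $Z$ be a large return and take $\ell=(Z-D)/q$. We obtain $s_1\in[0,Z]$ with
$$\kappa(s_1)-s_1\ge(Z-D)/q. \tag{25}$$
Compare (25) with (23), and let $Z\to\infty$ through returns. This gives $1/q\le1-1/p$, which is (i).

*Step 3: testing each gain takes room.* In case (ii), $\tau_1(L)=c_1/L$ for some $c_1>0$. Let $L=\exp(\ell)\ge L_0$, let $j$ be the first blocking stage for $(M_0,L,c_1/L)$, and put $z=2^j/L$. Then $1\le y_j\le z$. The interval
$$\bigl[y_j+c_1z/2,\ y_j+c_1z\bigr)$$
lies in $[y_j,y_{j+1})$ and ends at $S(M_0,L,c_1/L)$. Its points satisfy $c_1/2\le y/z\le1+c_1$. Its image under the logarithm is thus an interval $J_\ell$ with
$$J_\ell\subset[0,q\ell+D],\qquad|\kappa(s)-s-\ell|\le D\ \text{ on }J_\ell. \tag{26}$$
The length of $J_\ell$ is at least $\gamma\triangleq\ln\frac{1+c_1}{1+c_1/2}>0$. By (26), $J_\ell$ and $J_{\ell'}$ are disjoint whenever $|\ell-\ell'|>2D$.

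*Step 4: the boundary case leaves too little room.* Suppose $1/p+1/q=1$. Then $p,q>1$ and $pq=p+q$. Take a large return $Z$ and the point $s_1$ of (25). Combining (25) with (22), and with $\kappa(s_1)\le Z+D$, gives
$$\frac Zp-\frac{3D}{p-1}\le s_1\le\frac Zp+2D,\qquad\kappa(s_1)\ge Z-D_1,$$
where $D_1=D+3D/(p-1)$.

Put $s_0=(Z-D_1-3D)/p$. By (21), there is a return $Z_1\ge s_0$ with
$$\kappa(Z_1)\le ps_0+2D<Z-D_1\le\kappa(s_1).$$
Hence $Z_1<s_1\le Z/p+2D$. Now consider any $\ell$ with
$$\frac{Z}{pq}+5D<\ell<\frac{Z-D_1-2D}{q+1}. \tag{27}$$
For large $Z$, such an $\ell$ exceeds $\ln L_0$. Every $s\in J_\ell$ satisfies
$$\kappa(s)-s\ge\ell-D>\frac{Z_1}{q}+2D.$$
Applying (23) to the return $Z_1$ shows that $s>Z_1\ge s_0$. On the other hand,
$$\kappa(s)\le(q+1)\ell+2D<Z-D_1\le\kappa(s_1),$$
so $s<s_1$. Thus $J_\ell\subset(s_0,s_1)$, and $s_1-s_0$ is bounded independently of $Z$.

Since $pq>q+1$, the length of the range (27) tends to infinity with $Z$. Choosing values of $\ell$ spaced $3D$ apart places arbitrarily many disjoint intervals of length at least $\gamma$ in $(s_0,s_1)$. This contradiction, together with (i), proves (ii). ∎

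**Corollary 1.** Let $p,q>0$. There exist a controller $\mathcal C$ and constants $c,C>0$ such that
$$\mathcal E_{\mathcal C}(M,L,c/L)\le C(M^p+L^q)\quad\text{for all }M,L\ge1$$
if and only if $1/p+1/q<1$. The same holds with $M^pL^q$ in place of $M^p+L^q$.

*Proof.* Combine Theorem 2 for $\alpha=1$ with Theorem 3(ii), using $M^p+L^q\le2M^pL^q$. ∎

**Remark 5.** Ignorance of the bounds costs only a constant factor in the lag margin. Its cost in peak error is much larger. At lag $c/L$, a tuned fixed gain has error of order $M/L$, whereas a single controller for all $L$ needs both exponents to exceed one. These results do not conflict with the stability theorems of [1], which assume an ideal actuator.

The proof of Theorem 3 uses the full actuator class (3). The next proposition needs only a constant delay. In it, $r=0$, $x(0)=0$, $\Lambda=I$, and the uncertainty may depend measurably on time.

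**Proposition 3.** Fix $\tau_0>0$ and $p,C\ge1$. Consider the actuator $v(t)=u(t-\tau_0)$, with zero initial history. Suppose that, for every $M\ge1$, a controller guarantees $|u|\le CM^p$ whenever $|\delta(t,x)|\le M+c_0|x|$. Then there are $M_0,c>0$ with the following property. For every sufficiently large $L$, some plant with the ideal actuator $v=u$ and $|\delta(t,x)|\le M_0+L|x|$ has a closed-loop trajectory that

- is unbounded, if $p=1$;
- satisfies $\sup|x|\ge cL^{1/(p^2-1)}$, if $p>1$.

*Proof.* Let $\mu_0=1$ and $\mu_{i+1}=C(2\mu_i)^p$. Use the path (8) with $\dot y=\mu_i$ on $I_i=[i\tau_0,(i+1)\tau_0)$.

We claim that the input is defined on $I_i$ and bounded there by $\mu_{i+1}$. Assume this for the earlier intervals. Up to the end of $I_i$, and as long as the input exists, the path is a trajectory of the delayed plant with
$$\delta(t,x)=-GAx+\iota\dot y(t)-u(t-\tau_0).$$
This uncertainty is admissible with $M=2\mu_i$. Hence $|u|\le\mu_{i+1}$, which also excludes escape and proves the claim.

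The same path solves the plant with ideal actuator and uncertainty $-GAx+w(t)$, where $w=\iota\dot y-u$. On $I_0$ we have $|w|\le M_0\triangleq2\mu_1$. On $I_i$ with $i\ge1$, we have $|w|\le2\mu_{i+1}\le C_1\mu_{i-1}^{p^2}$ and $c_0|x|\ge y\ge\tau_0\mu_{i-1}$. Therefore
$$|w(t)|\le C_2\,\mu_{i-1}^{p^2-1}|x(t)|,$$
with $C_1,C_2$ independent of $i$. Clip each component of the uncertainty to $\pm(M_0+L|x|)$. This does not alter the path through $I_i$ if $c_0+C_2\mu_{i-1}^{p^2-1}\le L$.

For $p=1$ and large $L$, this condition holds for all $i$, and $y\to\infty$. For $p>1$, take the largest $i$ for which it holds. Then $c_0+C_2\mu_i^{p^2-1}>L$, and $y\ge\tau_0\mu_i$ at the end of $I_i$. The stated bound follows. ∎

## V. Illustrative Examples

Both examples are computed in closed form. They use the scalar plant with $A=0$ and $B=K_1=K_2=1$, for which $\xi=e$ and (5) holds with $c_0=2$.

### A. Increasing Gain Example

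Take $k(y)=y^3$. By Lemma 1, this law handles every pair $(M,L)$ if the lag is small enough.

On its test path, $|u|=y+y^3$. Thus $y_{j+1}\le2^{j/3}$ and $T_j\le2^{-2j/3}$. A blocking stage needs $2^j\ge M$ and $T_j\ge\tau$, so none exists when $\tau>M^{-2/3}$. Lemma 2 then gives $\mathcal E_k(3M,6,12\tau)=\infty$. The lag margin of this law vanishes as the size of the uncertainty increases, even though the growth rate is fixed.

### B. Sweeping Gain Example

For $p=q=3$, conditions (15) hold with $\rho=2$ and $N=3$. The breakpoints are $Y_j=2,4,16,256,\dots$, and
$$k_1(y)=\min\{y^4/Y_j^3,\ Y_j^2\}\qquad\text{on }[Y_j,Y_j^2].$$
On each piece, the gain rises from $1$ to $Y_j^{3/4}$ and returns to $1$. For all $M,L\ge1$, Theorem 2 gives
$$|e(t)|\le4\max\{(8M)^3,(32L)^3\}\qquad\text{whenever }\tau\le\frac1{1600L}.$$
The constants have not been optimized. The margin no longer depends on $M$. By Theorem 3(ii), no controller with a margin of order $1/L$ can replace both cubes by squares, whatever its constants.

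## VI. Conclusion

For matched uncertainties described by an envelope, and unmeasured actuators described by (3), the worst-case peak error of any causal controller is matched, in the sense of (14), by a memoryless feedback. For linear growth and a lag margin of optimal order, the attainable error exponents are exactly those with $1/p+1/q<1$. Within this model, these results settle how much of the predictability of fixed-gain control can be kept without an uncertainty bound.

The memoryless laws bound the error but need not drive it to zero. Two questions remain open. One is whether adaptive learning can add convergence for structured uncertainties while preserving these exponents. The other is to find the exact exponents when the actuator is restricted to a pure delay.
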